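\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\sF}{\mathsf F}
\newcommand{\sR}{\mathsf R}
\newcommand{\sI}{\mathsf I}
\newcommand{\sJ}{\mathsf J}
\newcommand{\rd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hw}{H^{\mathrm w}_{\phi_n}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
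\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf Weighted entropy rates and large deviations for Gaussian sequences with rough spectral densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primary rate of weighted entropy with a multiplicative weight is governed by large deviations of the empirical process. For a stationary Gaussian sequence, these were found by Donsker and Varadhan when the spectral density $f$ is continuous. We assume only that $f$ and $\log f$ are integrable. We compute the exponential rate of the probability that a sample of bounded mean square resembles a given centred stationary law of finite variance, provided that the spectral measure of this law does not charge an explicit Lebesgue-null set. The rate is the sum of an entropy term, involving the essential upper envelope $f^*$ of $f$, and a \emph{rate--distortion} term with frequency weight $1/f-1/f^*$. It agrees with the Donsker--Varadhan formula on all laws having a spectral density if and only if $f=f^*$ almost everywhere.

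When $f^*$ is approximately continuous away from the origin, we obtain (in suitable units) the primary rate for a class of multiplicative weights, provided that the weight is even or the local averages of $f$ converge at the origin. For bounded $f$ with such an envelope, the full large deviation principle holds if and only if $\Var(X_0+\dots+X_{n-1})/n$ converges. Among densities bounded away from $0$ and $\infty$, we characterise those for which the principle holds with the relative entropy rate.
\end{abstract}

\section{Introduction}

The subject of this paper is the primary rate of weighted entropy, and the large deviations behind it, for Gaussian sequences whose spectral density may be discontinuous everywhere. Weighted entropy rates were introduced by Suhov and Stuhl \cite{SS}; see also \cite{KSS}.

Let $X=(X_t,\ t\in\Z)$ be a real centred stationary Gaussian process (GP) with law $\PP$ and spectral density $f$. Thus $\E X_0X_t=\int e^{it\theta}f\,\rd\lambda$, where $\lambda$ is normalised Lebesgue measure on $\T=\R/2\pi\Z$ and $f\ge0$ is an even Borel function. Our standing assumption is
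\begin{equation}\label{reg}
f\in \mathrm L_1(\lambda),\qquad \log f\in \mathrm L_1(\lambda),
\end{equation}
which says that $X$ is purely non-deterministic. Let $p_n$ be the density of the string $X_0^{n-1}=(X_0,\dots,X_{n-1})$. Its weighted entropy (WE) with a weight function (WF) $\phi_n$ is
\[
\Hw(p_n)=-\E\big[\phi_n(X_0^{n-1})\log p_n(X_0^{n-1})\big].
\]
We consider multiplicative WFs
\begin{equation}\label{WF}
\phi_n(x)=e^{-c|x|^2}\prod_{j=0}^{n-k}\varphi(x_j,\dots,x_{j+k-1}),\qquad x\in\R^n.
\end{equation}
Such a WF is \emph{admissible} if $\log\varphi$ is bounded and continuous, $c\ge0$, and $c>0$ in case $f$ is unbounded. The primary rate is $\mathrm B_0=\lim n^{-1}\log\Hw(p_n)$.

In \cite[Section 4.2]{SS}, the rate $\mathrm B_0$ is identified for a class of Markov chains and characterised by a variational principle. The extension to non-Markov processes with a non-compact space of values is left open. The Gaussian examples of multiplicative rates in \cite{SS} have either a Markov covariance or a WF whose logarithm is quadratic.

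For other WFs the question leads to the large deviation principle (LDP) for the empirical process. Donsker and Varadhan \cite{DV} proved it under \eqref{reg} for \emph{continuous} $f$, with an explicit entropy as the rate function. Extensions to random fields \cite{SZ} and to continuous time \cite{BD1} keep the continuity assumption. Bryc and Dembo \cite{BD1} showed that the LDP can fail for a discontinuous density. Without continuity, particular observables have been treated. Ref.~\cite{BD2} deals with quadratic functionals when $f$ is bounded, and Ref.~\cite{FFM} proves that persistence exponents exist when the spectral measure has a positive symmetric derivative at the origin.

Our goal is the rate function under \eqref{reg} alone. We find it at every centred law of finite variance whose spectral measure avoids a certain null set of frequencies. In general it is not the relative entropy rate. A rare pattern may be produced as the sum of noise and a deterministic signal. The noise carries entropy, so its spectrum is spread out and its cost is determined by $f$. The frequencies of the signal can be moved slightly, to places where $f$ is close to its local essential supremum. Part of the pattern is thus made cheaper at the price of its entropy, and the best compromise is a problem of rate--distortion theory. The main difficulty is that the frequencies of a non-Gaussian signal obey linear relations, which must survive the move.

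The paper is organised as follows. Section 2 introduces the rate function and describes the results. Section 3 proves the main theorem. Section 4 treats multiplicative WFs and the full LDP. Section 5 compares the answer with the relative entropy rate.

\section{Envelopes and rate functions}

Let $S$ be the shift on $\R^\Z$, $(Sx)_t=x_{t+1}$. Let $\cM$ be the space of stationary laws on $\R^\Z$, with the weak topology. We extend $x\in\R^n$ periodically and put
\[
L_n(x)=\frac1n\sum_{j=0}^{n-1}\delta_{S^jx}\in\cM,\qquad L_n=L_n(X_0^{n-1}).
\]
The same notation is used for pairs of strings. Let $\cM_2$ consist of the laws $Q\in\cM$ with $s_Q:=\int x_0^2\,\rd Q<\infty$. If a process $V$ has law $Q\in\cM_2$, then $m_Q=m_V$ is its mean, $G_Q=G_V$ is the spectral measure of $V-m_V$, and $h(Q)\in[-\infty,\infty)$ is its differential entropy rate. For non-negative quotients we agree that $0/0=0$, $t/\infty=0$, and $t/0=\infty$ if $t>0$.

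The \emph{upper envelope} of $f$ is
\[
f^*(\theta)=\lim_{r\downarrow0}\ \esssup_{|\theta'-\theta|<r}f(\theta')\in[0,\infty].
\]
It is upper semicontinuous, and $f\le f^*$ a.e. We put $v=1/f-1/f^*$. The function $f^*$ is \emph{approximately continuous} at $\theta$ if, for every $b<f^*(\theta)$, the set $\{f^*>b\}$ has Lebesgue density one at $\theta$. Define
\[
N=\{\theta\in\T\setminus\{0\}:\ f^*\text{ is not approximately continuous at }\theta\}.
\]
By the Lebesgue density theorem, $\lambda(N)=0$ for every $f$.

The set $N$ is empty whenever $f^*$ is a continuous map from $\T\setminus\{0\}$ to $[0,\infty]$. This covers the usual long-memory densities and those that oscillate only at the origin. It also covers $f=1+\one_A$ for any symmetric set $A$ of positive measure in every arc, since then $f^*\equiv2$.

For $Q\in\cM_2$ with $h(Q)>-\infty$, and $V$ with law $Q$, set
\begin{align}
\sF(Q)&=\frac12\int\log(2\pi f)\,\rd\lambda-h(Q)+\frac12\int\frac{\rd G_Q}{f^*},\label{F}\\
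\sR(Q)&=\inf_Y\Big\{i(V;Y)+\frac12\int v\,\rd G_{V-Y}\Big\},\label{R}\\
\sI(Q)&=\sF(Q)+\sR(Q).\label{I}
\end{align}
The infimum is over square-integrable processes $Y$, jointly stationary with $V$, such that $G_{V-Y}\le Kf\lambda$ for some $K<\infty$. The quantity $i(V;Y)=\lim n^{-1}I(V_0^{n-1};Y_0^{n-1})$ is the mutual information rate (see Section 3.2). Thus $\sR$ is the Lagrangian form of the rate--distortion problem for the source $Q$ with a frequency-weighted square error; cf.\ \cite{Be}. For all other $Q\in\cM$ we put $\sI(Q)=\infty$.

The mean of $Q$ contributes a separate term. When the limit
\begin{equation}\label{sigma}
\sigma^2=\lim_{r\downarrow0}\frac1{2r}\int_{-r}^rf(\theta)\,\rd\theta\in[0,\infty]
\end{equation}
exists, put
\begin{equation}\label{J}
\sJ(Q)=\sI(Q)+\frac{m_Q^2}{2\sigma^2}.
\end{equation}
If $m_Q=0$, the last term is read as $0$ whether or not $\sigma^2$ exists. Outside $\cM_2$ we put $\sJ=\infty$. Finally, let $\sigma_n^2=n^{-1}\Var(X_0+\dots+X_{n-1})$.

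The main results are the following.
\begin{description}
\item[\rm(A)] For every $f$ obeying \eqref{reg}, the probability that $L_n$ is near $Q\in\cM_2$, with bounded sample mean square, has exponent $\sJ(Q)$. Here we require that $G_Q(N)=0$, and that $m_Q=0$ or $\sigma^2$ exists (Theorem \ref{main}). All centred $Q$ having a spectral density qualify.
\item[\rm(B)] Let $N=\varnothing$. For an admissible WF, $n^{-1}\log\E\phi_n$ has a limit given by a variational formula, if $\sigma^2$ exists or the WF is even. This limit is $\mathrm B_0$ when $\int\log(2\pi f)\,\rd\lambda>0$. For bounded $f$, the LDP holds iff $\sigma_n^2$ converges (Theorems \ref{rates} and \ref{ldp}).
\item[\rm(C)] If $f$ and $1/f$ are bounded, the LDP holds with the relative entropy rate iff $f=f^*$ a.e.\ and $f^*$ is approximately continuous everywhere (Theorem \ref{sharp}).
\end{description}

We close the section with notation and classical facts. For an even function or symmetric measure $b$ on $\T$, let $T_n(b)$ be the $n\times n$ Toeplitz matrix of its Fourier coefficients. Put
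\[
C_n=T_n(f),\qquad \cE_n(y)=\langle y,C_n^{-1}y\rangle,\qquad a=\sqrt f .
\]
We call $\cE_n(y)$ the \emph{energy} of $y$. We write $b*U$ for the result of applying to $U$ the linear filter with frequency response $b$. The standard Gaussian law on $\R^n$ is $\gamma_n$, and $\tau_R(x)=\max(-R,\min(x,R))$.

By the Szeg\H o--Kolmogorov theorem \cite{GS}, $n^{-1}\log\det T_n(G)\to\int\log g\,\rd\lambda$, where $g$ is the density of the absolutely continuous part of the finite measure $G$. Hence a process with spectral measure $G$ has entropy rate at most $\frac12\int\log(2\pi eg)\,\rd\lambda$, with equality if it is Gaussian. The Fej\'er means $\cF_nb$ and the Poisson means of an integrable function $b$ converge to $b$ at its Lebesgue points \cite{Zy}. Relative entropy $D(\cdot\|\cdot)$ is jointly convex and weakly lower semicontinuous, and is superadditive when the reference measure is a product.

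\section{Rates for the empirical process}

\subsection{A general statement}

For $U\subset\cM$ and $0<M\le\infty$, put
\[
\pi_n(U,M)=\frac1n\log\PP\big(L_n\in U,\ |X_0^{n-1}|^2\le Mn\big).
\]

\begin{theorem}\label{main}
Assume \eqref{reg}. Let $Q\in\cM_2$ satisfy $G_Q(N)=0$. Suppose that $m_Q=0$ or that the limit \eqref{sigma} exists. Then, for every finite $M>s_Q$,
\begin{equation}\label{local}
\inf_{U\ni Q}\liminf_{n\to\infty}\pi_n(U,M)=\inf_{U\ni Q}\limsup_{n\to\infty}\pi_n(U,M)=-\sJ(Q),
\end{equation}
where $U$ runs over the open neighbourhoods of $Q$. If $f$ is bounded, this also holds for $M=\infty$.
\end{theorem}

The proof occupies the rest of the section. We say that stationary laws converge \emph{strongly} if they converge weakly and their one-digit second moments converge to that of the limit. For pairs of processes we require this of both second moments. Strong convergence is metrisable.

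\subsection{Signal and noise}

For jointly stationary processes $\xi,Y$ with $\E\xi_0^2<\infty$, put
\[
D_\ell(\xi|Y)=D\big(\Law(\xi_0^{\ell-1},Y)\,\big\|\,\gamma_\ell\otimes\Law(Y)\big),\qquad
d(\xi|Y)=\sup_\ell\frac{D_\ell(\xi|Y)}\ell .
\]
By superadditivity, the supremum is also a limit. The conditional entropy rate is
\begin{equation}\label{hcond}
h(\xi|Y)=\lim_\ell\frac1\ell h(\xi_0^{\ell-1}|Y)=\frac12\log(2\pi)+\frac12\E\xi_0^2-d(\xi|Y).
\end{equation}
Each $D_\ell$ is weakly lower semicontinuous in the joint law. So $h(\xi_0^{\ell-1}|Y)$ and $h(\xi|Y)$ are upper semicontinuous when the second moments converge as well.

We also have $h(V|Y)=\lim n^{-1}h(V_0^{n-1}|Y_0^{n-1})$. Indeed, every term on the right is at least $h(V|Y)$. Conversely, cut $[0,n)$ into blocks of length $\ell$ and condition each block only on the nearby digits of $Y$. This bounds the upper limit by $\ell^{-1}h(V_0^{\ell-1}|Y_{-r}^{\ell+r})$. Now let $r\to\infty$ and then $\ell\to\infty$. Consequently, in Eqn \eqref{R},
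\begin{equation}\label{info}
i(V;Y)=h(Q)-h(V|Y).
\end{equation}

We need a conditional form of Shannon's formula for the entropy of filtered noise.

\begin{lemma}\label{filter}
Let $\xi,Y$ be jointly stationary, with $\xi$ centred and of bounded spectral density. Then $h(a*\xi|Y)=h(\xi|Y)+\int\log a\,\rd\lambda$.
\end{lemma}

\begin{proof}
Let $Z$ be centred and jointly stationary with $Y$, with spectral density $u$. Let $b\ge0$ be even, with $b\in\mathrm L_2$ and $\log b\in\mathrm L_1$. Suppose that $b$ or $u$ is bounded. We claim that
\begin{equation}\label{onesided}
h(b*Z|Y)\ge h(Z|Y)+\int\log b\,\rd\lambda.
\end{equation}
Put $W=T_n(b)Z_0^{n-1}$. Then $\E|W-(b*Z)_0^{n-1}|^2=o(n)$. This is clear for a trigonometric polynomial $b$. In general, approximate $b$ by its Fej\'er means and apply to the error $e$ the bound
\[
n^{-1}\E|T_n(e)Z_0^{n-1}|^2\le K\|e\|_2^2+\|e\|_\infty^2\|(u-K)_+\|_1 .
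\]
The last term is absent if $u\le K$, and the same bound holds for $\E(e*Z)_0^2$.

By Szeg\H o's theorem, $n^{-1}h(W|Y)$ tends to the right side of \eqref{onesided}. Let $\ell$ divide $n$, and let $j$ be uniform on $\{0,\ell,\dots,n-\ell\}$ and independent of the rest. By subadditivity and concavity,
\[
n^{-1}h(W|Y)\le\ell^{-1}h(W_j^{j+\ell-1}|S^jY).
\]
The pair on the right converges in law to $((b*Z)_0^{\ell-1},Y)$, with second moments of the first component. Upper semicontinuity, followed by $\ell\to\infty$, proves \eqref{onesided}.

Taking $Z=\xi$ and $b=a$ gives one inequality of the lemma. For the other, take $Z=a*\xi$ and $b=\min(1/a,R)$. As $R\to\infty$, $b*Z\to\xi$ in mean square, and upper semicontinuity applies again.
\end{proof}

A \emph{splitting} of $Q$ is a jointly stationary square-integrable pair $(\xi,Y)$, noise and signal, such that
\[
\E[\xi_0|Y]=0,\qquad G_\xi\le K\lambda\ \text{ for some }K<\infty,\qquad \Law(a*\xi+Y)=Q.
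\]
For any splitting, $m_Y=m_Q$ and $G_Q=fG_\xi+G_Y$.

\begin{lemma}\label{split}
For every $Q\in\cM_2$,
\[
\sI(Q)=\inf\Big\{d(\xi|Y)+\frac12\int\frac{\rd G_Y}{f^*}:\ (\xi,Y)\text{ is a splitting of }Q\Big\}.
\]
\end{lemma}

\begin{proof}
For a splitting and $V=a*\xi+Y$, Lemma \ref{filter} and Eqn \eqref{hcond} give
\begin{equation}\label{dform}
d(\xi|Y)=\frac12\int\log(2\pi f)\,\rd\lambda-h(V|Y)+\frac12\int\frac{\rd G_{V-Y}}f .
\end{equation}
This is infinite if $h(Q)=-\infty$, so suppose $h(Q)>-\infty$. In \eqref{R}, replacing $Y_t$ by $\E[V_t|Y]$ increases neither $i(V;Y)$, by \eqref{info}, nor the measure $G_{V-Y}$, by orthogonality. Hence we may require $\E[V_t|Y]=Y_t$. Such processes $Y$ correspond to splittings through $\xi=a^{-1}*(V-Y)$. It remains to combine \eqref{info}, \eqref{dform} and $G_Q=G_{V-Y}+G_Y$.
\end{proof}

\begin{lemma}\label{transfer}
Fix $K<\infty$.

{\rm(i)} On stationary pairs $(\xi,Y)$ with $\xi$ centred and $G_\xi\le K\lambda$, the map $\Law(\xi,Y)\mapsto\Law(a*\xi+Y)$ is strongly continuous.

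{\rm(ii)} Let $\xi^{(n)}\in\R^n$ be centred random vectors with $\Cov\xi^{(n)}\le K$, let $y^{(n)}\in\R^n$ be deterministic, and put $x^{(n)}=C_n^{1/2}\xi^{(n)}+y^{(n)}$. If $\E L_n(\xi^{(n)},y^{(n)})\to\Law(\xi,Y)$ weakly, then $\E[\xi_0|Y]=0$, $G_\xi\le K\lambda$, and $\E L_n(x^{(n)})\to\Law(a*\xi+Y)$ weakly. If $L_n(\xi^{(n)},y^{(n)})\to\Law(\xi,Y)$ strongly in probability, then $L_n(x^{(n)})\to\Law(a*\xi+Y)$ strongly in probability. Here $n$ may run over a subsequence.
\end{lemma}

\begin{proof}
In (ii), $\E[\xi^{(n)}_jg(S^jy^{(n)})]=0$ for every bounded continuous $g$. Averaging over $j$ and using uniform integrability gives $\E[\xi_0|Y]=0$. Fatou's lemma gives $\E(\sum c_t\xi_t)^2\le K\sum c_t^2$ for finite sums, so $G_\xi\le K\lambda$.

Put $A=T_n(a)$. Then $A\ge0$ and $A^2\le C_n$, so $A\le C_n^{1/2}$. Therefore, by Parseval's identity,
\[
\|C_n^{1/2}-A\|_{\rm HS}^2=\tr C_n-2\tr(C_n^{1/2}A)+\tr A^2\le\tr C_n-\tr A^2=o(n).
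\]
Also $\|T_n(a-b)\|_{\rm HS}^2\le n\|a-b\|_2^2$. So for a real even trigonometric polynomial $b$, both
\[
\limsup_n n^{-1}\E\big|\big(C_n^{1/2}-T_n(b)\big)\xi^{(n)}\big|^2\quad\text{and}\quad\E\big((a-b)*\xi\big)_0^2
\]
are at most $K\|a-b\|_2^2$. All the convergence statements hold with $b$ and $T_n(b)$ in place of $a$ and $C_n^{1/2}$, because $b*\xi+Y$ is a linear function of finitely many neighbouring digits. Now let $b\to a$ in $\mathrm L_2$.
\end{proof}

\subsection{The energy of a signal}

Write $\one=(1,\dots,1)\in\R^n$. The next lemma is a form of the asymptotic efficiency of the sample mean; cf.\ \cite{GS} for regular densities.

\begin{lemma}\label{mean}
Suppose $f\ge\delta>0$ and $\sigma^2$ exists. If $y^{(n)}\in\R^n$ satisfy $|y^{(n)}|^2=O(n)$ and $\langle y^{(n)},\one\rangle=o(n)$, then for every $m\in\R$,
\[
\cE_n(y^{(n)}+m\one)=\cE_n(y^{(n)})+nm^2/\sigma^2+o(n).
\]
\end{lemma}

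\begin{proof}
Put $u=C_n^{-1}\one$. It suffices to show that $|u-\sigma^{-2}\one|^2=o(n)$. We have
\[
\kappa_n:=n^{-1}\langle u,\one\rangle=n^{-1}\langle u,C_nu\rangle=\int|\Phi_n|^2\,\rd\mu_n,
\]
where $\Phi_n(\omega)=n^{-1}\sum_j u_je^{ij\omega/n}$ and $\mu_n(\rd\omega)=f(\omega/n)\,\rd\omega/2\pi$ on $[-n\pi,n\pi]$. The functions $s\mapsto u_{\lfloor ns\rfloor}$ are bounded in $\mathrm L_2[0,1]$. Along a subsequence on which they converge weakly to $g$, the functions $\Phi_n$ converge locally uniformly to the Fourier transform of $g$, and $\kappa_n\to\kappa=\int g$.

If $\sigma^2=\infty$, then $\mu_n[-r,r]\to\infty$ for every $r>0$. This forces $\kappa=0$, whence $\delta|u|^2\le n\kappa_n=o(n)$.

If $\sigma^2<\infty$, then $\mu_n\to\sigma^2\,\rd\omega/2\pi$ vaguely, because $f$ is even. Plancherel's identity gives $\kappa\ge\sigma^2\int g^2\ge\sigma^2\kappa^2$. Thus $\limsup\kappa_n\le\sigma^{-2}$. Moreover,
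\[
\sigma_n^2=\int\frac{\sin^2(\omega/2)}{n^2\sin^2(\omega/2n)}\,\mu_n(\rd\omega)\to\sigma^2,
\]
since the integrand is at most $\pi^2/\omega^2$ and $\mu_n[-r,r]=O(r)$ uniformly in $n$. Hence
\[
\delta|u-\sigma^{-2}\one|^2\le\big\langle u-\sigma^{-2}\one,C_n(u-\sigma^{-2}\one)\big\rangle=n\big(\kappa_n-2\sigma^{-2}+\sigma_n^2\sigma^{-4}\big)\le o(n).\qedhere
\]
\end{proof}

\begin{proposition}\label{liminf}
Suppose that, along a subsequence, $|y^{(n)}|^2=O(n)$ and $L_n(y^{(n)})\to\Law(Y)$ weakly. Then, along that subsequence,
\[
\liminf\frac1n\cE_n(y^{(n)})\ge\int\frac{\rd G_Y}{f^*}+\frac{m_Y^2}{f^*(0)}.
\]
If $\sigma^2$ exists, $f^*(0)$ may be replaced by $\sigma^2$.
\end{proposition}

\begin{proof}
Replacing $f$ by $f+\delta$ decreases the energy. By monotone convergence we may therefore assume $f\ge\delta$. Let $q$ be smooth and even, with $0\le q\le1/f^*$. Then $qf\le1$ a.e. Write $y=y^{(n)}$, and put $z_j=\tau_R(y_j)$ and $u=T_n(q)z$. Extend $z$ and $u$ by zero. Then $u-q*z$ has $\ell_1$-norm $O(1)$. Thus, with hats denoting Fourier transforms,
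\[
\langle u,C_nu\rangle^{1/2}\le\Big(\int q^2f|\hat z|^2\,\rd\lambda\Big)^{1/2}+O(1)\le\langle z,T_n(q)z\rangle^{1/2}+O(1).
\]
Since $\cE_n(y)\ge2\langle u,y\rangle-\langle u,C_nu\rangle$, the lower limit in question is at least
\[
2\E\big[Y_0\,(q*\tau_RY)_0\big]-\E\big[\tau_R(Y_0)\,(q*\tau_RY)_0\big].
\]
As $R\to\infty$ this tends to $\int q\,\rd G_Y+q(0)m_Y^2$. The function $1/f^*$ is lower semicontinuous, so the supremum over $q$ gives the first assertion. For the second, apply the first to $y^{(n)}-m_Y\one$ and use Lemma \ref{mean}.
\end{proof}

\subsection{Signals of least energy}

We now show that the bound of Proposition \ref{liminf} can be attained when $G_Y(N)=0$. The next lemma moves many frequencies at once while keeping their linear relations.

\begin{lemma}\label{move}
Let $l_1,\dots,l_r$ be non-zero, pairwise non-proportional linear forms on $\R^d$, $d\ge2$, and let $O\subset\R^d$ be open. Let $A_j,B_j\subset\R$ be Borel sets such that every neighbourhood of every point of $B_j$ meets $A_j$ in positive measure. If $O\cap\bigcap_jl_j^{-1}B_j$ has positive measure, then so does $O\cap\bigcap_jl_j^{-1}A_j$.
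\end{lemma}

\begin{proof}
It is enough to replace $B_1$ by $A_1$ when $B_2,\dots,B_r$ are arbitrary Borel sets, since this step can be repeated. Choose a continuous $\chi\ge0$, compactly supported in $O$, with positive integral over $\bigcap_jl_j^{-1}B_j$. Let $H=\ker l_1$, choose $e$ with $l_1(e)=1$, and put
\[
\rho(s)=\int_H\chi(se+u)\prod_{j\ge2}\one_{B_j}\big(l_j(se+u)\big)\,\rd u .
\]
For $j\ge2$ there is $e_j\in H$ with $l_j(e_j)=l_j(e)$. So the $j$th factor is the translate by $se_j$ of a fixed bounded function on $H$. Translation is continuous in local $\mathrm L_1$, hence $\rho$ is continuous. Since $\int_{B_1}\rho>0$, the function $\rho$ is positive on an open interval meeting $B_1$. Therefore $\int_{A_1}\rho>0$.
\end{proof}

The lemma does not apply to a frequency together with its multiples, so periodic signals cannot be used. We use polynomials in many small cosines, for which proportional frequencies carry a negligible part of the variance.

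Say that deterministic strings $y^{(n)}\in\R^n$ \emph{represent} $Y$ if $|y^{(n)}|^2/n\to\E Y_0^2$ and, for every $\ell\ge1$,
\[
\frac1{\lfloor n/\ell\rfloor}\sum_{0\le j<\lfloor n/\ell\rfloor}\delta_{S^{j\ell}y^{(n)}}\to\Law(Y)\quad\text{weakly}.
\]

\begin{proposition}\label{limsup}
Let $Y$ be stationary and square-integrable, with $G_Y(N)=0$. Suppose that $m_Y=0$ or $\sigma^2$ exists, and that
\[
E:=\int\frac{\rd G_Y}{f^*}+\frac{m_Y^2}{\sigma^2}<\infty .
\]
Then $Y$ is represented by strings with $\limsup n^{-1}\cE_n(y^{(n)})\le E$.
\end{proposition}

\begin{proof}
\emph{Step 0: reductions.} Suppose the assertion is known for $f+\delta$, for every $\delta>0$. A diagonal choice gives $\delta_n\downarrow0$ and representing strings $y=y^{(n)}$ with $\langle y,(C_n+\delta_n)^{-1}y\rangle\le(E+o(1))n$. For $y'=C_n(C_n+\delta_n)^{-1}y$ we have
\[
\cE_n(y')+\delta_n^{-1}|y-y'|^2=\langle y,(C_n+\delta_n)^{-1}y\rangle .
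\]
So the strings $y'$ represent $Y$ and have the required energy.

We may thus assume that $w=1/f$ and $w_*=1/f^*$ are bounded. By Lemma \ref{mean} we may also assume $m_Y=0$. The Cauchy--Schwarz inequality $\langle u,y\rangle^2\le\int|\hat u|^2f\,\rd\lambda\int|\hat y|^2w\,\rd\lambda$ shows that
\begin{equation}\label{inverse}
C_n^{-1}\le T_n(w).
\end{equation}
By another diagonal argument, it suffices to prove the assertion for centred processes $Y'$ that tend to $Y$ strongly in law and satisfy $\limsup\int w_*\,\rd G_{Y'}\le\int w_*\,\rd G_Y$.

\medskip
\emph{Step 1: frequency zero.} Let $\mathfrak m$ be the conditional expectation of $Y_0$ given the shift-invariant $\sigma$-field. Then $G_Y=(\E\mathfrak m^2)\delta_0+G_{Y-\mathfrak m}$, and the last measure has no atom at $0$. Given $\eps>0$, we construct a centred stationary process $M$ with $G_M\ll\lambda$, and a coupling of $M_0$ with $\mathfrak m$, such that
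\begin{equation}\label{slow}
\E(M_0-\mathfrak m)^2<\eps,\qquad\E(M_1-M_0)^2<\eps,\qquad\int w_*\,\rd G_M<w_*(0)\,\E\mathfrak m^2+\eps .
\end{equation}
The variable $\mathfrak m$ is a mean-square limit of centred variables with finitely many values. Their laws are finite mixtures of centred laws on at most two points. By mixing the corresponding processes, it is enough to treat a centred law on $\{-b_1,b_2\}$ with $b_1,b_2>0$.

We use a martingale embedding, in the spirit of Skorokhod. Let $u_1,u_2,\dots$ be independent and uniform on $\T$, and set
\[
g_0=0,\qquad g_s=g_{s-1}+\min(g_{s-1}+b_1,\ b_2-g_{s-1})\cos u_s .
\]
This martingale stays in $[-b_1,b_2]$, and its increments tend to zero in $\mathrm L_2$. So it converges to a centred variable with values in $\{-b_1,b_2\}$. Fix a large $r$, and regard $g_r$ as a Lipschitz function on $\T^r$. If $\hat g_r(k)\ne0$, then $k\ne0$ and the last non-zero coordinate of $k$ is $\pm1$.

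For $\eps'>0$, the set $A=\{w_*<w_*(0)+\eps'\}$ has positive measure in every interval $(0,\eta)$, because $w_*\le w$ a.e. Let $\alpha_s$ be uniform on $A\cap(0,\eta_s)$, independently for $s=1,\dots,r$ and independently of $u$. Put $M_t=g_r(u+t\alpha)$. Then
\[
G_M=\sum_k|\hat g_r(k)|^2\Law(k\cdot\alpha)\ll\lambda .
\]
Suppose the last non-zero coordinate of $k$ is $k_s=\pm1$. By continuity of translation in $\mathrm L_1$, as $\eta_1,\dots,\eta_{s-1}\to0$ with $\eta_s$ fixed,
\[
\E w_*(k\cdot\alpha)\to\E w_*(\alpha_s)\le w_*(0)+\eps' .
\]
Choose $\eps'$ small, and then $\eta_r>\eta_{r-1}>\dots>\eta_1$ successively small. By dominated convergence in $k$, this gives \eqref{slow}.

\medskip
\emph{Step 2: reduction to polynomials of white noise.} Extend the coupling so that $Y$ and $M_0$ are conditionally independent given $\mathfrak m$. The conditional law $\Pi(\cdot|x)$ of $Y-\mathfrak m$ given $M_0=x$ is then centred. Given $M$, draw independent processes $Z^{(s)}\sim\Pi(\cdot|M_s)$, $s\in\Z$. Independently, mark each integer with probability $p$, and let $\nu(t)$ be the last marked integer not exceeding $t$. Put
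\[
Y'_t=M_t+Z^{(\nu(t))}_{t-\nu(t)} .
\]
This process is stationary and centred. Its second summand is orthogonal to $M$ and has covariance $(1-p)^{|t|}\E(Y_0-\mathfrak m)(Y_t-\mathfrak m)$. With $P_{1-p}$ denoting the Poisson mean,
\[
G_{Y'}\ll\lambda,\qquad\int w_*\,\rd G_{Y'}=\int w_*\,\rd G_M+\int P_{1-p}w_*\ \rd G_{Y-\mathfrak m}.
\]
Every point outside $N\cup\{0\}$ is a Lebesgue point of the bounded function $w_*$. Since $G_Y(N)=0$, the last integral tends to $\int w_*\,\rd G_{Y-\mathfrak m}$ as $p\to0$.

Also, $Y'$ tends to $Y$ strongly in law if first $\eps\to0$ and then $p\to0$. Indeed, a fixed window rarely contains a mark, $\E(M_t-M_{\nu(t)})^2\le2\eps/p^2$, and $M_s+Z^{(s)}$ has the law of $Y+M_0-\mathfrak m$.

We may therefore assume $G_Y\ll\lambda$, so that $\mathfrak m=0$. Repeat the construction with $M=0$. The result is a stationary function of an IID sequence, and hence of a standard Gaussian IID sequence $W$. Polynomials are dense in the $\mathrm L_2$ space of $W$. For jointly stationary processes, mean-square convergence implies convergence of spectral measures in total variation. So we may assume
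\[
Y_t=P(W_t,\dots,W_{t+r}),\qquad\E Y_0=0,
\]
where $P$ is a polynomial of some degree $q$.

\medskip
\emph{Step 3: many small cosines.} Let $\alpha_1,\alpha_2,\dots$ and $u_1,u_2,\dots$ now be independent and uniform on $\T$. Write $\alpha$ and $u$ for the first $d$ of each. As in Rice's classical model of noise, put
\[
W^d_t=\sqrt{2/d}\,\sum_{j=1}^d\cos(u_j+t\alpha_j),\qquad
P(W_t^d,\dots,W^d_{t+r})=\sum_{k\in\Z^d,\ |k|_1\le q}c_k(\alpha)e^{ik\cdot(u+t\alpha)} .
\]
Each $c_k$ is a trigonometric polynomial of degree at most $qr$ in each variable. Given $\alpha$, the covariance of $W^d$ is $d^{-1}\sum_j\cos t\alpha_j$, and its moments of each order are bounded uniformly in $d$ and $\alpha$. By the central limit theorem, for almost every sequence $(\alpha_j)$ the conditional law of $W^d$ tends to that of $W$, with all moments. In particular $c_0(\alpha)\to0$.

Let $\Gamma=\{-1,0,1\}^d\setminus\{0\}$. A word of length $s\le q$ in the vectors $\pm e_1,\dots,\pm e_d$ with sum $k$ consists of $|k|_1$ forced letters and $(s-|k|_1)/2$ cancelling pairs. So there are at most $s!\,d^{(s-|k|_1)/2}$ such words, and $c_k=O(d^{-|k|_1/2})$ uniformly. The number of $k$ with $|k|_1=s$ and some $|k_j|\ge2$ is $O(d^{s-1})$. Hence
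\[
\sum_{k\notin\Gamma\cup\{0\}}|c_k(\alpha)|^2=O(1/d).
\]
Let $Q_\alpha$ be the law, for fixed $\alpha$, of the real process $\sum_{k\in\Gamma}c_k(\alpha)e^{ik\cdot(u+t\alpha)}$. We have shown that $Q_\alpha\to\Law(Y)$ strongly, almost surely, as $d\to\infty$.

The averaged spectral measure $\E G_{Q_\alpha}$ has Fourier coefficients
\[
\sum_{k\in\Gamma}\E\big[|c_k(\alpha)|^2e^{itk\cdot\alpha}\big],\qquad t\in\Z .
\]
They vanish for $|t|>2qr$, whatever $d$ is. By bounded convergence they tend to $\E Y_0Y_t$. Thus $\E G_{Q_\alpha}\to G_Y$ in total variation, and
\begin{equation}\label{avg}
\E\sum_{k\in\Gamma}|c_k(\alpha)|^2w_*(k\cdot\alpha)\to\int w_*\,\rd G_Y=E .
\end{equation}

\medskip
\emph{Step 4: moving the frequencies.} Fix $\eps>0$ and a strongly open neighbourhood $\mathcal U$ of $\Law(Y)$. By \eqref{avg} and Markov's inequality, the probability that the sum in \eqref{avg} is less than $E+\eps$ stays bounded away from zero for large $d$. The probability that $Q_\alpha\in\mathcal U$ tends to one. Fix $d$ for which these two events meet in positive measure.

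By countable additivity there are rationals $b_k=b_{-k}$, $k\in\Gamma$, with the following property. In the open set
\[
O=\Big\{\alpha:\ Q_\alpha\in\mathcal U,\ \sum_{k\in\Gamma}|c_k(\alpha)|^2b_k<E+\eps\Big\},
\]
the inequalities $w_*(k\cdot\alpha)<b_k$, $k\in\Gamma$, hold together on a set of positive measure.

By the definition of $f^*$, every neighbourhood of a point of $\{w_*<b\}$ meets $\{w<b\}$ in positive measure. Distinct vectors of $\Gamma$ are proportional only if they are opposite, and $w$ is even. Apply Lemma \ref{move}, after lifting to $\R^d$, with one form $k\cdot\alpha$ for each pair $\pm k$. We obtain a set of $\alpha\in O$ of positive measure on which
\[
w(k\cdot\alpha)<b_k\qquad\text{for all }k\in\Gamma .
\]
Choose $\alpha$ in this set so that $\alpha_1,\dots,\alpha_d,2\pi$ are rationally independent and each $k\cdot\alpha$ is a Lebesgue point of $w$. Put $y_t=\sum_{k\in\Gamma}c_k(\alpha)e^{itk\cdot\alpha}$. By Weyl's equidistribution theorem, the strings $y_0^{n-1}$ represent $Q_\alpha$. The frequencies $k\cdot\alpha$ are distinct and $w$ is bounded, so \eqref{inverse} gives
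\[
\frac1n\cE_n(y_0^{n-1})\le\sum_{k\in\Gamma}|c_k(\alpha)|^2\,\cF_nw(k\cdot\alpha)+O\Big(\frac{\log n}n\Big).
\]
The limit of the right side is less than $E+\eps$. A diagonal choice, with $\eps\to0$ and $\mathcal U$ shrinking to $\Law(Y)$, completes the proof.
\end{proof}

\subsection{The upper bound}

The next lemma is a variant of Eldan's decomposition theorem \cite{El}; see also \cite{EM}. We need only one component, with a deterministic bound on its covariance, and there is a short direct proof.

\begin{lemma}\label{tame}
Let $B\subset\R^n$ be a bounded Borel set with $\gamma_n(B)\ge e^{-\beta n}$, and let $\eta>0$. There is a random vector $\zeta\in B$ with
\[
\Cov\zeta\le1/\eta,\qquad D(\Law(\zeta)\|\gamma_n)\le n\big(\beta+\eta(2\beta+1)\big).
\]
\end{lemma}

\begin{proof}
The smooth function $g(m)=\log\int_Be^{-\eta|x-m|^2/2}\gamma_n(\rd x)$ tends to $-\infty$ at infinity. Let $m$ maximise it, and let $\zeta$ have density $\one_Be^{-\eta|x-m|^2/2-g(m)}$ relative to $\gamma_n$. The Hessian of $g$ at $m$ is $-\eta+\eta^2\Cov\zeta$, and it is non-positive. This gives the first bound. By Jensen's inequality,
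\[
D(\Law(\zeta)\|\gamma_n)\le-g(m)\le-g(0)\le\beta n+\frac\eta2\int|x|^2\gamma_n(\rd x|B).
\]
Finally, $\int e^{|x|^2/4}\gamma_n(\rd x|B)\le2^{n/2}e^{\beta n}$, so the last integral is at most $(4\beta+2)n$.
\end{proof}

We shall also use the identity
\begin{equation}\label{shift}
D\big(\Law(\xi+C_n^{-1/2}y)\,\|\,\gamma_n\big)=D(\Law(\xi)\|\gamma_n)+\tfrac12\cE_n(y),
\end{equation}
valid for a centred random vector $\xi$ and a deterministic $y$.

\begin{proposition}\label{upper}
For every $Q\in\cM_2$ and every $M<\infty$,
\[
\inf_{U\ni Q}\limsup_{n\to\infty}\pi_n(U,M)\le-\sI(Q)-\frac{m_Q^2}{2f^*(0)} .
\]
If $\sigma^2$ exists, $f^*(0)$ may be replaced by $\sigma^2$.
\end{proposition}

\begin{proof}
Denote the left side by $-\beta$; we may assume $\beta<\infty$. Along a subsequence there are neighbourhoods $U_n$ shrinking to $Q$ with $\pi_n(U_n,M)\ge-\beta-o(1)$. Fix $\eta>0$ and apply Lemma \ref{tame} to
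\[
B=C_n^{-1/2}\{x:\ L_n(x)\in U_n,\ |x|^2\le Mn\}.
\]
Put $x^{(n)}=C_n^{1/2}\zeta$, $y^{(n)}=\E x^{(n)}$ and $\xi^{(n)}=\zeta-\E\zeta$. Then $|y^{(n)}|^2\le Mn$ and $\E L_n(x^{(n)})\to Q$. The laws $\E L_n(\xi^{(n)},y^{(n)})$ are tight. Pass to a subsequence on which they converge to $\Law(\xi,Y)$. By Lemma \ref{transfer}, $(\xi,Y)$ is a splitting of $Q$.

Each cyclic shift of $\xi^{(n)}$ contains $\lfloor n/\ell\rfloor$ consecutive disjoint blocks of length $\ell$. Their relative entropies with respect to $\gamma_\ell$ add up to at most $D(\Law(\xi^{(n)})\|\gamma_n)$. Average over the shifts and use convexity. It follows that the value of $D_\ell$ at $\E L_n(\xi^{(n)},y^{(n)})$ is at most $D(\Law(\xi^{(n)})\|\gamma_n)/\lfloor n/\ell\rfloor$. By lower semicontinuity,
\[
d(\xi|Y)\le\liminf n^{-1}D(\Law(\xi^{(n)})\|\gamma_n).
\]
Together with \eqref{shift}, this yields
\[
\beta+\eta(2\beta+1)\ge d(\xi|Y)+\tfrac12\liminf n^{-1}\cE_n(y^{(n)}).
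\]
Apply Proposition \ref{liminf} and Lemma \ref{split}, and let $\eta\to0$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{upper} gives the upper bound for finite $M$. For the lower bound, assume $\sJ(Q)<\infty$. Fix $U\ni Q$, $M>s_Q$, and a splitting $(\xi,Y)$ of finite cost in Lemma \ref{split}, with $G_\xi\le K\lambda$. Since $G_Y\le G_Q$, Proposition \ref{limsup} supplies strings $y^{(n)}$ representing $Y$. It remains to attach noise to them.

Fix $\ell$ and a finite partition of $\R^\Z$ into continuity sets of $\Law(Y)$. For a cell $A$, let $\kappa_A$ be the law of $\xi_0^{\ell-1}$ given $Y\in A$; for a null cell put $\kappa_A=\gamma_\ell$. Each $\kappa_A$ is centred. By convexity,
\begin{equation}\label{cells}
\sum_A\Pr(Y\in A)\,D(\kappa_A\|\gamma_\ell)\le D_\ell(\xi|Y)\le\ell\,d(\xi|Y).
\end{equation}
Given a sequence $y$, generate noise independently on the blocks $[j\ell,(j+1)\ell)$, using $\kappa_A$ on the $j$th block when $S^{j\ell}y\in A$.

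Apply this rule first to $Y$, and shift the resulting pair by an independent uniform element of $\{0,\dots,\ell-1\}$. We get a stationary pair $(\xi',Y')$. The covariance of $\xi'$ is $(1-|t|/\ell)_+\E\xi_0\xi_t$, so $G_{\xi'}\le K\lambda$. Along increasing partitions that generate the Borel $\sigma$-field, the joint law of the zeroth block and $Y$ tends to that of $(\xi_0^{\ell-1},Y)$, by martingale convergence. Hence $(\xi',Y')$ is strongly close to $(\xi,Y)$ if $\ell$ is large and the partition is then fine enough. By Lemma \ref{transfer}(i) we can arrange that
\[
Q':=\Law(a*\xi'+Y')\in U,\qquad s_{Q'}<M .
\]

Now apply the rule to $y^{(n)}$, filling the last incomplete block with independent standard Gaussians. The resulting vector $\xi^{(n)}$ is centred. Its covariance matrix is bounded uniformly in $n$, since only finitely many block laws occur.

We claim that $L_n(\xi^{(n)},y^{(n)})\to\Law(\xi',Y')$ strongly in probability. Take a bounded continuous test function of finitely many digits. Away from the ends, the expected contribution of the $j$th block is a fixed bounded function of $S^{j\ell}y^{(n)}$, continuous $\Law(Y)$-a.e. So the expectations converge, because $y^{(n)}$ represents $Y$. Contributions of distant blocks are independent, so the variances tend to zero. The second moments converge by the law of large numbers. This proves the claim.

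By Lemma \ref{transfer}(ii), the string $x^{(n)}=C_n^{1/2}\xi^{(n)}+y^{(n)}$ belongs to $\{L_n(x)\in U,\ |x|^2\le Mn\}$ with probability $r_n\to1$. The data processing inequality gives
\[
-n\,r_n\,\pi_n(U,M)\le D\big(\Law(x^{(n)})\,\|\,\Law(X_0^{n-1})\big)+\log2 .
\]
Using \eqref{shift}, \eqref{cells} and Proposition \ref{limsup}, we find
\[
\liminf_n\pi_n(U,M)\ge-d(\xi|Y)-\frac12\int\frac{\rd G_Y}{f^*}-\frac{m_Q^2}{2\sigma^2}.
\]
Optimising over splittings proves \eqref{local} for finite $M$.

If $f$ is bounded, then $C_n\le\|f\|_\infty$, and so
\begin{equation}\label{tight}
\PP\big(|X_0^{n-1}|^2>Mn\big)\le2^{n/2}\exp\big(-Mn/(4\|f\|_\infty)\big).
\end{equation}
Letting $M\to\infty$ removes the constraint.
\end{proof}

\begin{remark}
The hypothesis $G_Q(N)=0$ enters only in Step 2 of Proposition \ref{limsup}. When $G_Q(N)>0$ we have only the upper bound of Proposition \ref{upper}, and we do not claim that it is sharp. For instance, a jump of $f$ at a non-zero frequency belongs to $N$. Theorem \ref{main} applies to such densities, but the theorems of Section 4 do not.
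\end{remark}

\section{Rates for multiplicative WFs}

\subsection{A variational principle}

For a WF \eqref{WF}, put $\psi(x)=\log\varphi(x_0,\dots,x_{k-1})-cx_0^2$, and write $\E\phi_n$ for $\E\phi_n(X_0^{n-1})$.

\begin{theorem}\label{rates}
Assume \eqref{reg} and $N=\varnothing$, and let $\phi_n$ be admissible.

{\rm(a)} If $\sigma^2$ exists, then
\begin{equation}\label{var}
\lim_{n\to\infty}\frac1n\log\E\phi_n=\sup_{Q\in\cM_2}\Big\{\int\psi\,\rd Q-\sJ(Q)\Big\}.
\end{equation}

{\rm(b)} If $\varphi(-x)=\varphi(x)$, then \eqref{var} holds with the supremum restricted to centred $Q$, whether or not $\sigma^2$ exists.

{\rm(c)} In either case, if $\int\log(2\pi f)\,\rd\lambda>0$, then the primary rate $\mathrm B_0$ exists and equals this limit.
\end{theorem}

\begin{proof}
We have $\log\phi_n(x)=n\int\psi\,\rd L_n(x)+O(1)$ uniformly in $x$. Restrict the expectation to the event defining $\pi_n(U,M)$ and apply Theorem \ref{main}. Letting $U$ shrink to $Q$ and $M\downarrow s_Q$ gives the lower bounds in (a) and (b).

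For the upper bounds, the set $\cK_M=\{Q:s_Q\le M\}$ is compact, and $Q\mapsto\int\psi\,\rd Q$ is upper semicontinuous. Cover $\cK_M$ by finitely many small neighbourhoods and use Proposition \ref{upper} on each. The remaining part of $\E\phi_n$ is at most
\[
e^{n(\|\log\varphi\|_\infty-cM)}\,\PP\big(|X_0^{n-1}|^2>Mn\big).
\]
Its exponential rate tends to $-\infty$ as $M\to\infty$, because either $c>0$ or \eqref{tight} holds. This proves (a). Without any assumption on $\sigma^2$, it proves the upper bound with $\sI(Q)+m_Q^2/(2f^*(0))$ in place of $\sJ(Q)$.

For (b), let $\bar Q$ be the average of $Q$ and its image under $x\mapsto-x$. Then $\bar Q$ is centred and $\int\psi\,\rd\bar Q=\int\psi\,\rd Q$. If $(\xi,Y)$ is a splitting of $Q$ and $\varsigma$ is an independent symmetric sign, then $(\varsigma\xi,\varsigma Y)$ is a splitting of $\bar Q$. Moreover $d(\varsigma\xi|\varsigma Y)\le d(\xi|Y)$ and $G_{\varsigma Y}=G_Y+m_Q^2\delta_0$. So $\sI(\bar Q)\le\sI(Q)+m_Q^2/(2f^*(0))$, and the two bounds agree.

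For (c), write $-\log p_n(X_0^{n-1})=a_n+\chi/2$. Here $a_n=\frac12\log\det(2\pi C_n)$, and $\chi$ is chi-square with $n$ degrees of freedom. By Szeg\H o's theorem, $a_n/n$ has a positive limit. We have
\[
a_n\E\phi_n\le\Hw(p_n)\le(a_n+n^2)\E\phi_n+e^{O(n)}\,\E[\chi;\chi>n^2].
\]
The last term is superexponentially small, whereas $\E\phi_n\ge e^{-O(n)}$ by Jensen's inequality.
\end{proof}

\begin{remark}
The condition in (c) ensures that the WE is positive. It can always be met by changing the unit in which $X$ is measured.
\end{remark}

\subsection{The bounded case}

For bounded $f$ with $N=\varnothing$, the sample mean is the only obstruction to the LDP.

\begin{theorem}\label{ldp}
Assume \eqref{reg}, $N=\varnothing$, and that $f$ is bounded. The following are equivalent.
\begin{description}
\item[\rm(i)] The limit \eqref{sigma} exists.
\item[\rm(ii)] $L_n$ satisfies an LDP in $\cM$ at speed $n$.
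\item[\rm(iii)] $n^{-1}\log\E\phi_n$ converges for every admissible WF.
\item[\rm(iv)] $\sigma_n^2$ converges.
\end{description}
In that case the rate function is $\sJ$, and its level sets are compact.
\end{theorem}

\begin{proof}
Assume (i). Then \eqref{local} holds with $M=\infty$ for all $Q\in\cM_2$. By \eqref{tight} it also holds for $Q\notin\cM_2$, as such a law lies outside every $\cK_M$. Equality of the local lower and upper limits gives a weak LDP \cite[Theorem 4.1.11]{DZ}. Exponential tightness \eqref{tight} makes it a full LDP with compact level sets \cite[Lemma 1.2.18]{DZ}. So (ii) holds with rate $\sJ$. Theorem \ref{rates} gives (iii).

Put $\Lambda_n(g)=n^{-1}\log\E\exp\sum_{j=0}^{n-1}g(X_j)$. Under (iii), $\Lambda_n(g)$ converges for every bounded continuous $g$. The same holds under (ii), by Varadhan's lemma. Now $\Lambda_n(tx)=t^2\sigma_n^2/2$, and $\sup_n\Lambda_n(\eps x^2)\to0$ as $\eps\downarrow0$. Also $|x-\tau_R(x)|\le x^2/R$. Two applications of H\"older's inequality give, for $p>1$,
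\[
\tfrac12\limsup_n\sigma_n^2\le p^{-1}\lim_n\Lambda_n(p\tau_R)+o(1)\le\tfrac12p^2\liminf_n\sigma_n^2+o(1)\qquad(R\to\infty).
\]
Letting $p\downarrow1$ proves (iv).

Finally, suppose $\sigma_n^2\to s$. Let $g$ be a weak-$*$ limit point in $\mathrm L_\infty(\R)$ of $\omega\mapsto f(r\omega)$ as $r\downarrow0$. Taking $n=\lfloor t/r\rfloor$ in $\sigma_n^2=\cF_nf(0)$ gives
\[
\int_\R\big(g(\omega)-s\big)\frac{1-\cos t\omega}{\omega^2}\,\rd\omega=0
\]
for all $t>0$, and hence for all real $t$. Differentiate twice in $t$ in the sense of distributions. It follows that the even function $g-s$ has zero Fourier transform. So $g=s$, which proves (i).
\end{proof}

\section{Comparison with the relative entropy rate}

For a centred law $Q$ with spectral density $g$, the Donsker--Varadhan formula reads
\begin{equation}\label{DV}
\frac12\int\log(2\pi f)\,\rd\lambda-h(Q)+\frac12\int\frac gf\,\rd\lambda .
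\end{equation}
When $h(Q)>-\infty$, it equals $\sF(Q)+\frac12\int vg\,\rd\lambda$.

\subsection{The Gaussian case}

For Gaussian $Q$, problem \eqref{R} is solved by the classical method of reverse water-filling; cf.\ \cite{Be}.

\begin{proposition}\label{gauss}
Let $Q$ be a centred Gaussian law whose spectral density $g$ has $\log g\in\mathrm L_1$. Put $z=\min(g,1/v)$. Then
\[
\sI(Q)=\frac12\int\Big[\log\frac fz-1+\frac zf+\frac{g-z}{f^*}\Big]\rd\lambda .
\]
\end{proposition}

\begin{proof}
In \eqref{R} we may take $\E[V_t|Y]=Y_t$. The error $V-Y$ then has a spectral density $u\le\min(g,Kf)$. The entropy bound in Section 2 and Eqn \eqref{info} give $i(V;Y)\ge\frac12\int\log(g/u)\,\rd\lambda$. Equality holds when $Y$ and $V-Y$ are independent GPs. The non-negative function $\log(g/u)+vu$ is minimised pointwise at $u=\min(z,Kf)$. This minimum decreases in $K$ and is integrable for $K=1$. Therefore
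\begin{equation}\label{water}
\sR(Q)=\frac12\int\big[\log(g/z)+vz\big]\rd\lambda .
\end{equation}
Adding $\sF(Q)=\frac12\int[\log(f/g)-1+g/f^*]\,\rd\lambda$ completes the proof.
\end{proof}

\begin{example}
Let $A\subset\T$ be a symmetric open dense set containing $0$, with $\lambda(A)<1$, and let $f=1+\one_A$. Then $f^*\equiv2$ and $\sigma^2=2$, so the LDP holds with rate $\sJ$. Let $Q$ be the law of IID centred Gaussians of variance $s>2$. By Proposition \ref{gauss}, the expression \eqref{DV} exceeds the true rate by
\[
\frac{1-\lambda(A)}2\Big(\frac s2-1-\log\frac s2\Big)>0 .
\]
The discrepancy does not vanish as $\lambda(A)\to0$.
\end{example}

\subsection{The range of the Donsker--Varadhan formula}

Let $Q_n$ and $\PP_n$ denote the $n$-digit marginals of $Q$ and $\PP$.

\begin{theorem}\label{sharp}
{\rm(a)} Under \eqref{reg}, $\sI(Q)$ equals \eqref{DV} for every centred $Q\in\cM_2$ having a spectral density iff $f=f^*$ a.e.

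{\rm(b)} Suppose that $f$ and $1/f$ are bounded. The following are equivalent.
\begin{description}
\item[\rm(i)] The limit $\lim n^{-1}D(Q_n\|\PP_n)$ exists for all $Q\in\cM$, and $L_n$ satisfies the LDP with this limit as its (lower semicontinuous) rate function.
\item[\rm(ii)] $f=f^*$ a.e., and $f^*$ is approximately continuous at every point of $\T$.
\end{description}
\end{theorem}

\begin{proof}
(a) Suppose $v=0$ a.e. We show that $\sR(Q)=0$ for every $Q\in\cM_2$ with $h(Q)>-\infty$. Take $Y=V+\sqrt K\,X$ in \eqref{R}, with $X$ independent of $V$. Let $g$ be the density of the absolutely continuous part of $G_Q$. The entropy bound in Section 2 gives
\[
i(V;Y)=h(\Law(Y))-h(\Law(\sqrt KX))\le\frac12\int\log\Big(1+\frac g{Kf}\Big)\rd\lambda .
\]
This tends to $0$ as $K\to\infty$, since $\log(1+g/f)$ is integrable.

Conversely, suppose $v>0$ on a set of positive measure. Take the Gaussian law with density $g=sf$, where $s$ is so large that $gv>1$ on a set of positive measure. Then \eqref{water} gives $\sR(Q)<\frac12\int vg\,\rd\lambda<\infty$, and $\sF(Q)$ is finite.

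(b) Put $e_\theta=(e^{it\theta})_{0\le t<n}$ and $k_n(\theta)=n^{-1}\langle e_\theta,C_n^{-1}e_\theta\rangle$, with the Hermitian product. The Cauchy--Schwarz inequality and \eqref{inverse} give
\begin{equation}\label{kn}
1/\cF_nf\le k_n\le\cF_n(1/f).
\end{equation}
For $Q\notin\cM_2$ the relative entropy is infinite. For $Q\in\cM_2$,
\begin{equation}\label{KL}
\frac1nD(Q_n\|\PP_n)=\frac{\log\det(2\pi C_n)}{2n}-\frac{h(V_0^{n-1})}n+\frac12\int k_n\,\rd\big(G_Q+m_Q^2\delta_0\big).
\end{equation}

Assume (ii). Every point is a Lebesgue point of $f^*$ and of $1/f^*$. So $\sigma^2=f^*(0)$, and by \eqref{kn}, $k_n\to1/f^*$ boundedly at every point. Since $\sR=0$, the limit of \eqref{KL} is $\sJ(Q)$. Theorem \ref{ldp} now gives (i).

Assume (i). Let $Q^\theta$ be the law of $X_t+\zeta\cos t\theta+\zeta'\sin t\theta$, where $\zeta,\zeta'$ are standard Gaussians independent of each other and of $X$. This law depends continuously on $\theta$, and $h(Q^\theta)=h(\PP)$. By \eqref{KL}, its relative entropy rate is $k(\theta)/2$, where $k=\lim k_n$. Hence $k$ is lower semicontinuous. By \eqref{kn}, $k=1/f$ a.e., so $k\le1/f^*$ everywhere.

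Using \eqref{kn} again, we get $\liminf\cF_nf(\theta)\ge f^*(\theta)$ for every $\theta$. On the other hand, the Fej\'er means at $\theta$ of $(f-f^*(\theta))_+$ tend to zero, by the definition of $f^*$. Therefore so do those of $|f-f^*(\theta)|$. The Fej\'er kernel is at least a constant times $n$ on $[-1/n,1/n]$, so
\[
\lim_{r\downarrow0}\frac1{2r}\int_{\theta-r}^{\theta+r}|f(\theta')-f^*(\theta)|\,\rd\theta'=0\qquad\text{for every }\theta\in\T .
\]
This gives $f=f^*$ at all Lebesgue points of $f$, and then the approximate continuity of $f^*$ everywhere.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Be} T. Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.

\bibitem{BD1} W. Bryc, A. Dembo. On large deviations of empirical measures for stationary Gaussian processes. \emph{Stochastic Process. Appl.} {\bf 58} (1995), 23--34.

\bibitem{BD2} W. Bryc, A. Dembo. Large deviations for quadratic functionals of Gaussian processes. \emph{J. Theoret. Probab.} {\bf 10} (1997), 307--332.

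\bibitem{DZ} A. Dembo, O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{DV} M. D. Donsker, S. R. S. Varadhan. Large deviations for stationary Gaussian processes. \emph{Comm. Math. Phys.} {\bf 97} (1985), 187--210.

\bibitem{EM} A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709.

\bibitem{El} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} {\bf 176} (2020), 737--755.

\bibitem{FFM} N. D. Feldheim, O. N. Feldheim, S. Mukherjee. Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820.

\bibitem{GS} U. Grenander, G. Szeg\H o. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.

\bibitem{KSS} M. Kelbert, I. Stuhl, Y. Suhov. Weighted entropy: basic inequalities. arXiv:1710.10798.

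\bibitem{SZ} Y. Steinberg, O. Zeitouni. On tests for normality. \emph{IEEE Trans. Inform. Theory} {\bf 38} (1992), 1779--1787.

\bibitem{SS} Y. Suhov, I. Stuhl. Weighted information and entropy rates. arXiv:1612.09169.

\bibitem{Zy} A. Zygmund. \emph{Trigonometric Series}, 2nd ed. Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
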